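\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\vm}{\boldsymbol m}
\newcommand{\va}{\boldsymbol a}
\newcommand{\vv}{\boldsymbol v}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eps}{\varepsilon}

\title{Stable resolution of the finite Markov moment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We recover a union of at most $n$ subintervals of $[-1,1]$ from $2n$ inexact
moments by adding one Toeplitz eigenvalue computation to the algorithm of Gosse
and Runborg. No separation of the endpoints is assumed. The $L^1$ error is
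bounded by an explicit function of the set and of the noise level. For sets
inside $[-1/2,1/2]$ this bound is optimal, up to constants which depend only on
$n$ and multiply the error and the noise level. We also find the best constant
in the uniform H\"older estimate and, for complex values with no interlacing
condition, the exact H\"older exponent at each fixed solution.

\medskip\noindent
\emph{Key words:} Markov moment problem, Hankel pencils, stability, Christoffel
function.
\end{abstract}

\section*{R\'esum\'e}

Nous reconstruisons une r\'eunion d'au plus $n$ intervalles de $[-1,1]$ \`a partir
de $2n$ moments bruit\'es, sans hypoth\`ese de s\'eparation. La majoration de
l'erreur est explicite. Elle est optimale pour les ensembles contenus dans
$[-1/2,1/2]$, \`a des constantes pr\`es qui ne d\'ependent que de $n$ et
multiplient l'erreur et le niveau de bruit.

\section*{Version fran\c caise abr\'eg\'ee}

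Gosse et Runborg \cite{GO05,GO08} r\'esolvent le syst\`eme \eqref{mom}, pour des
donn\'ees exactes, au moyen de deux faisceaux de Hankel. La correction
\eqref{shift} rend ces faisceaux utilisables pour des donn\'ees quelconques.
Le Th\'eor\`eme~\ref{main} relie l'erreur \`a la quantit\'e \eqref{Omega}; la
minoration suppose l'ensemble contenu dans $[-1/2,1/2]$. Le
Th\'eor\`eme~\ref{sharp} donne la meilleure constante h\"old\'erienne uniforme, et
le Th\'eor\`eme~\ref{complex} l'exposant local pour des valeurs complexes.

\section{Introduction}

This Note concerns the inversion of the finite Markov moment problem when the
moments carry errors; see \cite{KN} for the classical theory. Let $K=2n$. After
a scaling, the unknown is a set
$E=\bigcup_{j=1}^n[u_{2j-1},u_{2j}]$ with $-1\le u_1\le\dots\le u_K\le1$.
Its moments are
\begin{equation}\label{mom}
 m_k(E)=k\int_E t^{k-1}\,dt=\sum_{j=1}^n\bigl(u_{2j}^k-u_{2j-1}^k\bigr),
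\end{equation}
and we are given an approximation of $\vm(E)=(m_1(E),\dots,m_K(E))$. We call
$\cE$ the class of these sets, taken modulo null sets. Each has a reduced form
\[
 E=\bigcup_{j=1}^{\nu}[y_j,x_j],\qquad y_1<x_1<\dots<y_\nu<x_\nu,\qquad 0\le\nu\le n.
\]
The $x_j,y_j$ are its \emph{endpoints}, and $E$ is \emph{degenerate} if $\nu<n$.
Errors are measured by $|E\sd F|$, the $L^1$ distance between the two
characteristic functions.

Gosse and Runborg \cite{GO05} proved that, for exact data and distinct values,
the $u_j$ are the generalized eigenvalues of two Hankel pencils. In \cite{GO08}
they allowed repeated values and unequal numbers of positive and negative terms,
still with exact data. They left stability for later work and singled out the
perturbation of degenerate solutions as the difficulty. With inexact data the
pencils may be singular or have non-real eigenvalues. We therefore insert a
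correction, step 2 below, which does not use the noise level. The input is any
$\vm\in\R^K$.

\begin{enumerate}
\item Put $a_0=1$ and compute $\va=(a_1,\dots,a_K)$ from
\begin{equation}\label{rec}
 ka_k=\sum_{j=1}^k m_ja_{k-j}.
\end{equation}
\item Define a linear form $\cL$ on the polynomials of degree at most $K$ by
$\cL(1)=1$ and $\cL((1+t)t^{k-1})=a_k$, $1\le k\le K$. With $T_k$ the Chebyshev
polynomials, form the Toeplitz matrix $M=(\cL(T_{|i-j|}))_{i,j=0}^K$ and let
$\lambda=\max\{0,-\lambda_{\min}(M)\}$. Set $\hat a_0=1$ and
\begin{equation}\label{shift}
 \hat a_k=\frac{a_k+\lambda a_k^\circ}{1+\lambda},\qquad
 a_k^\circ=\frac1\pi\int_{-1}^1\frac{(1+t)t^{k-1}}{\sqrt{1-t^2}}\,dt,
 \qquad 1\le k\le K.
\end{equation}
\item Put $\hat b_0=1$ and solve $\sum_{j=0}^k\hat a_j\hat b_{k-j}=0$ for
$1\le k\le K$. Let $\hat\nu$ be the rank of $(\hat a_{i+j-1})_{i,j=1}^n$, and form
the $\hat\nu\times\hat\nu$ matrices
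\[
 A_1=(\hat a_{i+j-1}),\quad A_2=(\hat a_{i+j}),\quad
 B_1=(\hat b_{i+j-1}),\quad B_2=(\hat b_{i+j}).
\]
\item Return $\hat E=\bigcup_{j=1}^{\hat\nu}[\hat y_j,\hat x_j]$, where
$\hat x_j$ and $\hat y_j$ are the ordered eigenvalues of
\begin{equation}\label{pencils}
 A_2\vv=\hat xA_1\vv,\qquad B_2\vv=\hat yB_1\vv.
\end{equation}
\end{enumerate}
For exact moments of a non-degenerate set one has $\lambda=0$ and $\hat\nu=n$,
and this is the algorithm of \cite{GO05}.

The error is governed by the following quantities. For $E\in\cE$ put
\[
 p(z)=\prod_{j=1}^\nu(z-x_j),\qquad q(z)=\prod_{j=1}^\nu(z-y_j),\qquad
 \Phi=\frac qp,\qquad U=pq.
\]
Let $d(z)$ be the distance from $z$ to the endpoints, with $d=\infty$ if $\nu=0$.
Let $H=(a_{i+j-1})_{i,j=1}^n$ be built from the exact moments of $E$, and for
$\delta>0$ set
\[
 \kappa_\delta(z)=\vv(z)^T(H+\delta I)^{-1}\vv(z),\qquad
 \vv(z)=(1,z,\dots,z^{n-1})^T.
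\]
If $\nu<n$ put $S\equiv\infty$. If $\nu=n$ put
\[
 \Gamma=\sum_{j=1}^n\frac1{U'(x_j)},\qquad
 G(z)=\sum_{j=1}^n\frac1{U'(x_j)(z-x_j)},\qquad
 S=\Gamma+|G|+\frac1{|U|}.
\]
With $Z_\delta=\{z\in[-1,1]:\ d(z)>0,\ \delta S(z)\ge1\}$, define
\begin{equation}\label{Omega}
 \Omega(E,\delta)=\sup_{z\in Z_\delta}r_\delta(z),\qquad
 r_\delta(z)=\min\Bigl\{d(z),\ \frac1{|\Phi(z)|\,\kappa_\delta(z)}\Bigr\}.
\end{equation}
This is nondecreasing in $\delta$. The set $Z_\delta$ tells where an error can
occur, and $r_\delta(z)$ how long an erroneous interval around $z$ can be.

Theorem~\ref{main} shows that noise of size $\delta\le1$ causes an error of at
most $C\,\Omega(E,C\delta)$. If $E\subset[-1/2,1/2]$, an uncertainty of
$c\,\Omega(E,c\delta)$ remains even when \emph{all} the moments are known to
within $\delta$. The constants depend only on $n$, so the two bounds cover any
pattern of short intervals and short gaps, at any number of scales.
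Theorem~\ref{sharp} gives the best constant in the estimate of order
$\delta^{1/K}$ that holds throughout $\cE$. Theorem~\ref{complex} gives the exact
exponent at each fixed complex solution of the more general system of
\cite{GO08}.

Among earlier stability results, those of Lewis \cite{Lewis}, who follows Gamboa
and Gassiat, and of Putinar \cite{Putinar} bound the $L^1$ error around a fixed
extremal density. For the related problem of atomic measures, optimal rates are
known over classes with a prescribed cluster structure \cite{BGY,KDB,WY}. For
unsigned power sums, Peng \cite{Peng} gives bounds in terms of the smallest
separation. We know of no earlier two-sided estimate for \eqref{mom} that is
uniform in the set and in the noise level.

Several of our tools are borrowed. Wu and Yang \cite{WY} restore positivity
before applying Gauss quadrature, by a semidefinite program; in step 2 we do so by
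an eigenvalue shift like Pisarenko's \cite{Pis}. The function $1/\kappa_\delta$ is
a regularized Christoffel function, as in \cite{MPWHL}. Its role as the mass that
can be placed at a point goes back to Chebyshev and Markov \cite{KN}.

\section{Analysis of the algorithm}

We write $\cP_k$ for the real polynomials of degree at most $k$, $\|P\|$ for the
Euclidean norm of the coefficients of $P$, and $[x]$ for the unit mass at $x$.
Vectors of $\R^K$ carry the maximum norm. Unless stated otherwise, $c$ and $C$
are positive constants that depend only on $n$ and may change from line to line.

Three classical facts will be used; see \cite{KN}, \cite{Szego} and \cite{Ach},
respectively. Part (a) of the first is the Carath\'eodory--Toeplitz theorem after
the substitution $t=\cos\theta$.

\begin{proposition}[Positive forms]\label{pos}
(a) A linear form $\cL$ on $\cP_K$ is represented by a positive measure on
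$[-1,1]$ if and only if $(\cL(T_{|i-j|}))_{i,j=0}^K$ is positive semidefinite.

(b) A linear form $\cL$ on $\cP_{2n-1}$ is represented by a positive measure on
$[-\beta,\beta]$ if and only if $\cL((\beta\pm t)P^2)\ge0$ for both signs and all
$P\in\cP_{n-1}$.
\end{proposition}

\begin{proposition}[Gauss quadrature]\label{gauss}
Let $\sigma$ be a finite positive measure on a compact interval $J$ and let
$k\ge0$. Among the monic polynomials of degree $k$ there is a minimizer $\pi$ of
$\int\pi^2d\sigma$ with all its zeros in $J$. These zeros carry a positive
measure $\cG_k\sigma$ that agrees with $\sigma$ on $\cP_{2k-1}$. If $\sigma$ is
supported on at most $k$ points, then $\cG_k\sigma=\sigma$. Otherwise the zeros of
$\pi$ are interior to $J$.
\end{proposition}

\begin{proposition}[Korkin--Zolotarev]\label{KZ}
Every real monic polynomial $Q$ of degree $N$ satisfies $\int_0^1|Q|\ge4^{-N}$.
Equality holds for a polynomial $Q_N$ with $N$ simple zeros in $(0,1)$, and
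$\operatorname{sgn}Q_N$ is orthogonal to $\cP_{N-1}$ on $[0,1]$.
\end{proposition}

\subsection{Reformulation with atomic measures}

Recursion \eqref{rec} says that $\sum a_kw^k=\exp\sum m_kw^k/k$. The map
$\vm\mapsto\va$ and its inverse are polynomial, hence Lipschitz on bounded sets.
We use this without further comment. The first lemma recalls Markov's exponential
transform \cite{KN,GO08}.

\begin{lemma}\label{transform}
(a) For $E\in\cE$ and $\zeta\notin E$,
\begin{equation}\label{exp}
 \Phi(\zeta)=\exp\int_E\frac{dt}{\zeta-t}=1+\int\frac{d\mu(t)}{\zeta-t},\qquad
 \mu=\sum_{j=1}^\nu w_j[x_j],\quad w_j=\frac{q(x_j)}{p'(x_j)}>0,
\end{equation}
and $a_k=\int t^{k-1}d\mu$ for $k\ge1$. On the real line, $\Phi$ is negative
exactly in the interior of $E$.

(b) Let $0<\beta\le1$. A positive measure $\mu$ supported on at most $n$ points of
$(-\beta,\beta]$ and satisfying $\int(\beta+t)^{-1}d\mu\le1$ arises in this way
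from a set $E\in\cE$ contained in $[-\beta,\beta]$.
\end{lemma}

\begin{proof}
Integration and partial fractions give \eqref{exp}, and interlacing gives the
signs. Expanding at infinity identifies the $a_k$. For (b), define $\Phi$ by the
last expression in \eqref{exp}. It decreases from $+\infty$ to $-\infty$ between
consecutive atoms, and from $1$ to $-\infty$ to the left of the first one. Its
zeros therefore interlace with its poles, and $\Phi(-\beta)\ge0$ gives
$y_1\ge-\beta$.
\end{proof}

It follows that $U'(x_j)=w_jp'(x_j)^2>0$ and, by alternation, $U'(y_j)<0$.
Moreover $H$ is the Gram matrix of $1,t,\dots,t^{n-1}$ in $L^2(\mu)$. The
Cauchy--Schwarz inequality then gives
\begin{equation}\label{var}
 \frac1{\kappa_\delta(z)}
 =\min\Bigl\{\int P^2d\mu+\delta\|P\|^2:\ P\in\cP_{n-1},\ P(z)=1\Bigr\}.
\end{equation}

\begin{lemma}\label{cross}
Let $p,q,\tilde p,\tilde q$ be any monic complex polynomials with
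$\deg(p\tilde q)=\deg(q\tilde p)\le K$. Let $\va$ be given by \eqref{rec}, where
$m_k$ is the $k$-th power sum of the zeros of $p$ minus that of the zeros of $q$.
Define $\tilde{\va}$ likewise. Then $\Delta=p\tilde q-q\tilde p$ satisfies
\[
 \|\Delta\|\le C\|p\|\,\|\tilde p\|\,\|\va-\tilde{\va}\|.
\]
\end{lemma}

\begin{proof}
Write $P^*(w)=w^{\deg P}P(1/w)$. Then $q^*/p^*=\sum a_kw^k$, so
\[
 p^*\tilde q^*-q^*\tilde p^*
 =p^*\tilde p^*\sum_{k=1}^K(\tilde a_k-a_k)w^k+O(w^{K+1}).
\]
The left side has degree at most $K$, and its coefficients are those of $\Delta$
in reverse order.
\end{proof}

From now on a tilde marks the objects attached to a second set $F\in\cE$. If
$\|\vm(E)-\vm(F)\|\le\delta$, the two lemmas give
\begin{equation}\label{close}
 \|\Delta\|\le C\delta,\qquad
 \Bigl|\int Q\,d(\mu-\tilde\mu)\Bigr|\le C\delta\|Q\|\quad(Q\in\cP_{K-1}).
\end{equation}
If in addition $E,F\subset[-7/8,7/8]$, then
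\begin{equation}\label{allmom}
 \sup_{k\ge1}|m_k(E)-m_k(F)|\le C\delta.
\end{equation}
Indeed, $\sum_k(m_k(E)-m_k(F))\zeta^{-k-1}$ is the logarithmic derivative of
$\tilde\Phi/\Phi=1+\Delta/(q\tilde p)$. On $|\zeta|=1$ the moduli of
$p,q,\tilde p,\tilde q$ lie between $c$ and $C$. The logarithmic derivative is
thus at most $C\delta$ there, and Cauchy's estimate applies.

We can now identify the output of the algorithm.

\begin{lemma}\label{output}
For every $\vm\in\R^K$ the matrices $A_1,B_1$ are invertible (or empty), and
\eqref{pencils} gives the reduced form of a set $\hat E\in\cE$. If $E\in\cE$ and
$\|\vm-\vm(E)\|\le\delta\le1$, then $\|\vm(\hat E)-\vm(E)\|\le C\delta$.
\end{lemma}

\begin{proof}
The arcsine probability measure annihilates $T_k$ for $k\ge1$. The form attached
to $\hat{\va}$ therefore has the Toeplitz matrix $(M+\lambda I)/(1+\lambda)$, which
is positive semidefinite. By Proposition~\ref{pos}(a) this form is represented by
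a probability measure $\sigma$ on $[-1,1]$. Put $\hat\mu=\cG_n((1+t)\sigma)$, so
that $\int t^{k-1}d\hat\mu=\hat a_k$ for $1\le k\le K$.

We claim that $\hat\mu$ has no atom at $-1$ and that $\int(1+t)^{-1}d\hat\mu\le1$.
This is clear if $\hat\mu=(1+t)\sigma$. Otherwise the polynomial $\pi$ of
Proposition~\ref{gauss} does not vanish at $-1$, and
$R=(1-\pi^2/\pi(-1)^2)/(1+t)$ belongs to $\cP_{2n-1}$. Hence
\[
 \int\frac{d\hat\mu}{1+t}=\int R\,d\hat\mu=\int(1+t)R\,d\sigma\le1.
\]
By Lemma~\ref{transform}(b), $\hat\mu$ comes from a set $F\in\cE$, and
$\tilde{\va}=\hat{\va}$.

The rank $\hat\nu$ is the number of atoms of $\hat\mu$. With the square
Vandermonde matrix $V=(\tilde x_j^{\,i-1})$ we have
\[
 A_1=V\operatorname{diag}(\tilde w_j)V^T,\qquad
 A_2=V\operatorname{diag}(\tilde w_j\tilde x_j)V^T.
\]
So $A_1$ is invertible and the first pencil has the eigenvalues $\tilde x_j$. The
$\hat b_k$ are the coefficients at infinity of $\tilde p/\tilde q$, which has
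simple poles with non-zero residues at the $\tilde y_j$. The same factorization
applies to the second pencil, and $\hat E=F$.

For the exact moments of $E$, the form $\cL$ is represented by the positive
measure $(1+t)^{-1}\mu+\Phi(-1)[-1]$. Its Toeplitz matrix is positive
semidefinite and lies within $C\delta$ of $M$. Thus $\lambda\le C\delta$, and
\eqref{shift} shows that $\hat{\va}$ is within $C\delta$ of the exact vector $\va$.
\end{proof}

\subsection{What the moments determine}

\begin{lemma}\label{upper}
If $E,F\in\cE$, $\delta>0$ and $\|\vm(E)-\vm(F)\|\le\delta$, then
$|E\sd F|\le C\,\Omega(E,C\delta)$.
\end{lemma}

\begin{proof}
Assume $E\ne F$. The endpoints of the two sets cut $E\sd F$ into fewer than $2K$
intervals. Let $z$ be the midpoint of the longest one and $2\rho$ its length. Then
$|E\sd F|\le4K\rho$, all endpoints of $E$ and $F$ are at distance at least $\rho$
from $z$, and
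\begin{equation}\label{sign}
 \Phi(z)\tilde\Phi(z)<0.
\end{equation}

We first show that $z\in Z_{C\delta}$. Only the case $\nu=n$ needs a proof.
Multiply $\tilde p$ and $\tilde q$ by $(t-2)^{n-\tilde\nu}$, so that they have
degree $n$; the bound $\|\Delta\|\le C\delta$ is preserved. Since
$\Delta(x_j)=-q(x_j)\tilde p(x_j)$, partial fractions give
\[
 \frac{\tilde p(z)}{p(z)}
 =1-\Delta(z)G(z)+\sum_{j=1}^n\frac{\Delta(z)-\Delta(x_j)}{U'(x_j)(z-x_j)},
 \qquad
 \frac{\tilde q(z)}{q(z)}=\frac{\tilde p(z)}{p(z)}+\frac{\Delta(z)}{U(z)}.
\]
The sum has modulus at most $C\delta\Gamma$, so both quotients are within
$C\delta S(z)$ of $1$. One of them is negative by \eqref{sign}. Hence
$C\delta S(z)\ge1$.

Next let $P$ be the minimizer in \eqref{var}. By \eqref{exp},
\[
 \Phi(z)-\tilde\Phi(z)
 =\int\frac{P(z)^2-P(t)^2}{z-t}\,d(\mu-\tilde\mu)
 +\int\frac{P(t)^2}{z-t}\,d(\mu-\tilde\mu).
\]
The first integrand is an element of $\cP_{K-1}$ of norm at most $C\|P\|^2$.
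Using \eqref{sign}, then \eqref{close} twice, and $\rho\le1$, we get
\[
 |\Phi(z)|\le C\delta\|P\|^2+\frac1\rho\int P^2d(\mu+\tilde\mu)
 \le\frac C\rho\Bigl(\int P^2d\mu+\delta\|P\|^2\Bigr)
 =\frac C{\rho\,\kappa_\delta(z)}.
\]
Together with $\rho\le d(z)$ this gives
$\rho\le Cr_\delta(z)\le Cr_{C\delta}(z)\le C\,\Omega(E,C\delta)$.
\end{proof}

\subsection{What the moments cannot detect}

In this subsection $E\subset[-1/2,1/2]$ and $0<\delta\le\delta_0$, where
$\delta_0$ is small and depends only on $n$. We fix $z\in Z_\delta$, write
$r=r_\delta(z)$, and look for $F\in\cE$ with
\begin{equation}\label{goal}
 F\subset[-7/8,7/8],\qquad \|\vm(E)-\vm(F)\|\le C\delta,\qquad |E\sd F|\ge cr.
\end{equation}
There are two constructions. Far from degeneracy it is enough to change the last
moment.

\begin{lemma}\label{lowerA}
If $\nu=n$ and $\delta\Gamma\le1/48$, some $F\in\cE$ satisfies \eqref{goal}.
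\end{lemma}

\begin{proof}
Put $\theta_\alpha=G(z)-\alpha/U(z)$. Since $z\in Z_\delta$,
\[
 \frac1{2\delta}\le|G(z)|+\frac1{|U(z)|}
 =|2\theta_{1/3}-\theta_{2/3}|+3|\theta_{1/3}-\theta_{2/3}|.
\]
We can therefore choose $\alpha\in\{1/3,2/3\}$ such that $\tau=1/\theta_\alpha$
satisfies $|\tau|\le18\delta$. In particular $|\tau|\Gamma\le3/8$.

By partial fractions,
\[
 G_1(\zeta):=G(\zeta)-\frac1{U(\zeta)}=\sum_{j=1}^n\frac1{|U'(y_j)|(\zeta-y_j)}.
\]
The residues of $1/U$ add up to zero, so those of $G_1$ add up to $\Gamma$. For
real $s$ consider the monic polynomials $p_s=p(1-sG)$ and $q_s=q(1-sG_1)$ of degree
$n$. They satisfy
\begin{equation}\label{wronski}
 pq_s-qp_s=s.
\end{equation}
For $s\ne0$ the zeros of $p_s$ are the solutions of $G=1/s$. Because $G$ has
positive residues, they are real and simple, and each lies within $|s|\Gamma$ of
some $x_j$. The same holds for $q_s$ and the $y_j$. By \eqref{wronski}, $p_s$ and
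$q_s$ have no common zero. By continuity in $s$, their zeros interlace in the same
order as for $s=0$. Thus $(p_\tau,q_\tau)$ defines a set $F\in\cE$ inside
$[-7/8,7/8]$. Since $\tilde\Phi-\Phi=\tau/(pp_\tau)$, we have
$\tilde{\va}-\va=(0,\dots,0,\tau)$. This proves the first two parts of \eqref{goal}.

Set $W(t)=U(t)(G(t)-\theta_\alpha)$. Then $\tilde\Phi/\Phi=1-1/W$, so a real $t$
with $d(t)>0$ and $0<W(t)<1$ belongs to $E\sd F$. At $t=z$ we have $W=\alpha$. To
control $W$ nearby, let $\boldsymbol c_j$ be the coefficient vector of
$p(t)/(t-x_j)$. These polynomials are orthogonal in $L^2(\mu)$ with squared norms
$U'(x_j)$, so
\[
 H^{-1}=\sum_{j=1}^n\frac{\boldsymbol c_j\boldsymbol c_j^T}{U'(x_j)}.
\]
Hence $\|H^{-1}\|\le C\Gamma\le C/\delta$. As quadratic forms, this gives
$H+\delta I\le CH$ and then $H^{-1}\le C(H+\delta I)^{-1}$. Consequently
\[
 |U(z)G'(z)|=|\Phi(z)|\,\vv(z)^TH^{-1}\vv(z)\le C|\Phi(z)|\kappa_\delta(z)\le C/r.
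\]
Let $|t-z|\le\eps r$ with $\eps\le1/2$. Since $r\le d(z)$, we have
$|U(t)/U(z)-1|\le C\eps$ and $|G(t)-G(z)|\le2\eps r|G'(z)|$. Therefore
\[
 W(t)=\frac{U(t)}{U(z)}\Bigl(\alpha+U(z)\bigl(G(t)-G(z)\bigr)\Bigr)
\]
is within $C\eps$ of $\alpha$. For a small $\eps$ depending only on $n$, the whole
interval $[z-\eps r,z+\eps r]$ lies in $E\sd F$.
\end{proof}

Near degeneracy one atom of $\mu$ can be spared, and we move it to $z$.

\begin{lemma}\label{lowerB}
If $\nu<n$, or if $\nu=n$ and $\delta\Gamma>1/48$, some $F\in\cE$ satisfies
\eqref{goal}.
\end{lemma}

\begin{proof}
There is a monic $P_0$ of degree $n-1$, with zeros in $[-1/2,1/2]$, such that
\begin{equation}\label{spare}
 \int P_0^2\,d\mu\le48n\delta.
\end{equation}
If $\nu<n$ take $P_0=t^{n-1-\nu}p$. Otherwise take $P_0=p/(t-x_j)$ with $U'(x_j)$
smallest; the integral is then $U'(x_j)\le n/\Gamma$.

Suppose first that $|z|>3/4$. Then $|P_0(z)|\ge c$ and $|\Phi(z)|\ge c$, and
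testing \eqref{var} with $P_0/P_0(z)$ gives $r\le C\delta$. We take
$F=E\cup[x_\nu,x_\nu+\delta]$, or $F=[0,\delta]$ if $\nu=0$.

Now let $|z|\le3/4$. Let $\mu_1$ be the sum of $\mu$ and $\delta$ times Lebesgue
measure on $[-1/2,1/2]$. By \eqref{var} and the equivalence of norms on
$\cP_{n-1}$, there is $C_1=C_1(n)$ such that
\[
 P(z)^2\le C_1\kappa_\delta(z)\int P^2d\mu_1\qquad(P\in\cP_{n-1}).
\]
With $w=1/(6C_1\kappa_\delta(z))$ it follows that
\[
 \int\bigl(\tfrac34\pm t\bigr)P^2d\mu_1\ge\tfrac14\int P^2d\mu_1
 \ge\tfrac32wP(z)^2\ge w\bigl(\tfrac34\pm z\bigr)P(z)^2.
\]
By Proposition~\ref{pos}(b), a positive measure $\mu_2$ on $[-3/4,3/4]$ agrees
with $\mu_1-w[z]$ on $\cP_{K-1}$. Define
\[
 \tilde\mu=\cG_{n-1}\mu_2+w[z].
\]
This measure is supported on at most $n$ points of $[-3/4,3/4]$.

Let $\pi$ be the polynomial of degree $n-1$ attached to $\mu_2$ by
Proposition~\ref{gauss}. Its minimality and \eqref{spare} give
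\[
 \int\pi^2d\mu_2\le\int P_0^2d\mu_2\le\int P_0^2d\mu_1\le C\delta.
\]
Any $Q\in\cP_{K-1}$ can be written as $\pi^2Q_1+R$ with $R\in\cP_{2n-3}$,
$Q_1\in\cP_1$ and $\|Q_1\|\le C\|Q\|$. Hence
\[
 \Bigl|\int Q\,d(\mu_1-\tilde\mu)\Bigr|=\Bigl|\int\pi^2Q_1\,d\mu_2\Bigr|
 \le C\delta\|Q\|.
\]
The function $\tilde\Phi=1+\int(\zeta-t)^{-1}d\tilde\mu=\tilde q/\tilde p$ thus
satisfies $\|\tilde{\va}-\va\|\le C\delta$. At $\zeta=-7/8$ we have $\Phi\ge c$ and
$|p\tilde p|\ge c$, so Lemma~\ref{cross} gives $\tilde\Phi(-7/8)\ge c-C\delta>0$.
By Lemma~\ref{transform}(b), $\tilde\mu$ comes from a set $F\in\cE$ that satisfies
the first two parts of \eqref{goal}.

Finally take $\zeta=z+i\eps r$ with $0<\eps\le1$. The definition of $r$ and the
positivity of $\tilde\mu$ give
\[
 |\Phi(\zeta)|\le2^n|\Phi(z)|,\qquad
 |\tilde\Phi(\zeta)|\ge|\operatorname{Im}\tilde\Phi(\zeta)|\ge\frac w{\eps r}
 \ge\frac{|\Phi(z)|}{6C_1\eps}.
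\]
For a small $\eps$ depending only on $n$, these bounds and \eqref{exp} yield
\[
 1\le\log\Bigl|\frac{\tilde\Phi(\zeta)}{\Phi(\zeta)}\Bigr|
 \le\int_{E\sd F}\frac{dt}{|\zeta-t|}\le\frac{|E\sd F|}{\eps r}.\qedhere
\]
\end{proof}

\subsection{Conclusion}

The preceding lemmas combine into the main result.

\begin{theorem}\label{main}
There are $c,C>0$, depending only on $n$, with the following properties.
\begin{itemize}
\item[(i)] For every $\vm\in\R^K$ the algorithm is well defined. The eigenvalues
of \eqref{pencils} are real and satisfy
$-1\le\hat y_1<\hat x_1<\dots<\hat y_{\hat\nu}<\hat x_{\hat\nu}\le1$.
\item[(ii)] Let $E\in\cE$. If $\vm=\vm(E)$, then $\hat E=E$. If $0<\delta\le1$ and
$\|\vm-\vm(E)\|\le\delta$, then $\|\vm(\hat E)-\vm(E)\|\le C\delta$ and
\[
 |E\sd\hat E|\le C\min\bigl\{\Omega(E,C\delta),\ \Omega(\hat E,C\delta)\bigr\}.
\]
\item[(iii)] If $E\in\cE$ lies in $[-1/2,1/2]$ and $0<\delta\le1$, there is
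$F\in\cE$ with
\[
 \sup_{k\ge1}|m_k(E)-m_k(F)|\le\delta,\qquad |E\sd F|\ge c\,\Omega(E,c\delta).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) and the moment bound in (ii) are Lemma~\ref{output}. For exact data,
\eqref{close} applied to $F=\hat E$ gives $\Delta=0$, so $\hat E=E$. The two error
bounds follow from Lemma~\ref{upper}, applied to $(E,\hat E)$ and to $(\hat E,E)$.

For (iii), let $\delta'=c'\delta$ with $0<c'\le\delta_0$, and choose
$z\in Z_{\delta'}$ with $r_{\delta'}(z)\ge\Omega(E,\delta')/2$.
Lemma~\ref{lowerA} or Lemma~\ref{lowerB} provides $F$ with
$|E\sd F|\ge c\,\Omega(E,\delta')$. By \eqref{allmom}, all the moments of $E$ and
$F$ differ by at most $C\delta'$. This is at most $\delta$ once $c'$ is small
enough.
\end{proof}

The bound by $\Omega(\hat E,C\delta)$ involves only the output and the noise
level. In (iii), the moments of $F$ are admissible data for both sets. Any method
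therefore errs by at least $|E\sd F|/2$ on one of them, however many moments it
uses.

\begin{corollary}\label{orders}
Fix $E\in\cE$ and let $\delta\to0$. With constants depending on $E$,
$\Omega(E,\delta)\asymp\delta$ if $\nu=0$ or $\nu=n$, and
$\Omega(E,\delta)\asymp\delta^{1/2}$ if $0<\nu<n$.
\end{corollary}

\begin{proof}
If $\nu=0$, then $H=0$, $\Phi=1$ and $\Omega=\delta$. If $\nu=n$, then $Z_\delta$
lies within $O(\delta)$ of the endpoints. It contains points at a distance of
order $\delta$ from $y_1$, where $|\Phi|\kappa_\delta$ is bounded. If $0<\nu<n$,
the kernel of $H$ consists of the multiples of $p$ in $\cP_{n-1}$, so
$\kappa_\delta\asymp1+p^2/\delta$ on $[-1,1]$. Thus
$|\Phi|\kappa_\delta\asymp|\Phi|+|U|/\delta$. Since $|U|\asymp d$ and
$|\Phi|=O(1/d)$, we obtain $r_\delta\asymp\min\{d,\delta/d\}$.
\end{proof}

The corollary shows that some margin between $E$ and $\pm1$ is needed in (iii).
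For $E=[-1,1]$ and $n\ge2$ we have $\Omega\asymp\delta^{1/2}$, whereas
$|E\sd F|=m_1(E)-m_1(F)\le\delta$.

The worst case over all of $\cE$ can be found exactly. The proof tests against a
polynomial with the sign of the error, a classical device \cite{KN} also used in
\cite{Peng}. It then pushes intervals together, as in P\'olya's estimate for
sublevel sets of polynomials.

\begin{theorem}\label{sharp}
For all $E,F\in\cE$,
\[
 |E\sd F|^K\le\frac{4^{K-1}(2^K-1)}{K}\,\|\vm(E)-\vm(F)\|,
\]
and the constant cannot be lowered. In particular
$|E\sd\hat E|\le C\delta^{1/K}$ in Theorem~\ref{main}(ii).
\end{theorem}

\begin{proof}
Put $N=K-1$ and
$\gamma_j=\sum_{i=0}^j\binom ji/(i+1)=(2^{j+1}-1)/(j+1)$. The stated constant is
$4^N\gamma_N$. Let $h=1_E-1_F$ and $L=|E\sd F|$. The total variation of $h$ on
$\R$ is at most $2K$, and $s$ changes of sign require a variation of at least
$2s+2$. So $h$ changes sign at most $N$ times. Adding zeros at $-1$ if necessary,
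we find $P=\pm\prod_{i=1}^N(t-t_i)$ with $t_i\in[-1,1]$ and $hP\ge0$. The
coefficients of $P$ are dominated by those of $(1+t)^N$, whence
\[
 \int_{E\sd F}|P|=\int hP\le\gamma_N\|\vm(E)-\vm(F)\|.
\]
The map $\varphi(t)=|(E\sd F)\cap[-1,t]|$ is $1$-Lipschitz and carries Lebesgue
measure on $E\sd F$ to Lebesgue measure on $[0,L]$. By Proposition~\ref{KZ},
\[
 \int_{E\sd F}|P|\ge\int_0^L\prod_{i=1}^N|t-\varphi(t_i)|\,dt\ge4^{-N}L^K.
\]
This proves the inequality.

For $0<s_1<\dots<s_N<1$ let $g=\operatorname{sgn}\prod(t-s_i)$ on $[0,1]$, and
$g=0$ elsewhere. The map $(s_i)\mapsto(\int g\,t^jdt)_{0\le j<N}$ vanishes at the
zeros of $Q_N$, and its Jacobian $(\pm2s_i^j)$ is invertible. For small $L>0$ put
$\delta=L^K/(4^N\gamma_N)$. By the inverse function theorem we can choose the
$s_i$, tending to the zeros of $Q_N$ as $L\to0$, so that
\[
 \int g\,t^jdt=\delta\gamma_jL^{-j-1}=O(L),\qquad 0\le j<N.
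\]
Then $\int g\,t^Ndt\to4^{-N}$. The function $h(t)=g((t+1)/L)$ equals $1_E-1_F$ for
two sets of $\cE$ with $|E\sd F|=L$. It satisfies
$\int h\,(1+t)^jdt=\delta\gamma_j(1+o(1))$ for $0\le j\le N$. By the definition of
$\gamma_j$, this triangular system gives $m_k(E)-m_k(F)=\delta(1+o(1))$ for
$1\le k\le K$. The ratio of the two sides of the inequality thus tends to $1$.
\end{proof}

We end with the system of \cite{GO08},
\begin{equation}\label{general}
 m_k=\sum_{j=1}^{n_x}x_j^k-\sum_{j=1}^{n_y}y_j^k,\qquad 1\le k\le K=n_x+n_y,
\end{equation}
in which the values are complex and $K\ge1$ may be odd. Let
$\chi(\zeta,\xi)=|\zeta-\xi|(1+|\zeta|^2)^{-1/2}(1+|\xi|^2)^{-1/2}$ be the chordal
distance. The distance between $(x,y)$ and $(\tilde x,\tilde y)$ is defined as the
least $\eps$ such that the two lists $(x,\tilde y)$ and $(\tilde x,y)$ can be
matched one to one within chordal distance $\eps$. For sets in $\cE$ it is
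comparable to $|E\sd F|$, because $1_E-1_F$ is the difference of the counting
functions of the two lists.

\begin{theorem}\label{complex}
Fix a solution $(x,y)$ of \eqref{general}. Cancel as many pairs $x_i=y_j$ as
possible. Let $s$ be their number, and let $\ell$ be the largest multiplicity
among the remaining values, with $\ell=0$ if none remain. If the moments are
changed by at most $\delta\in(0,1]$, every solution of the new system is at
distance $O(\delta^{1/(s+\ell)})$ from $(x,y)$. The implied constant depends on
$(x,y)$, and the exponent cannot be increased.
\end{theorem}

\begin{proof}
Constants now depend on $(x,y)$. Since $\chi\le1$, we may assume that $\delta$ is
small. Let $p,q$ be the coprime monic polynomials of the remaining values, and
$\tilde p,\tilde q$ those of the new solution, of degrees $n_x,n_y$. Divide
$\tilde p$ and $\tilde q$ by $\|\tilde p\|$. Lemma~\ref{cross}, whose proof does
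not use the parity of $K$, gives $\|p\tilde q-q\tilde p\|\le C\delta$. On pairs of
complex polynomials of degrees at most $n_x,n_y$, the linear map
$(P,Q)\mapsto pQ-qP$ has the kernel $\{(gp,gq):\deg g\le s\}$. Hence
$(\tilde p,\tilde q)$ is within $C\delta$ of such a pair, with $\|g\|\ge c$. Both
$p\tilde q$ and $q\tilde p$ are then within $C\delta$ of $R=gpq$.

We follow Ostrowski's argument for the continuity of roots. Regard $R$ as having
$N=K-s$ zeros $\zeta_i$ on the Riemann sphere. Then
\[
 |R(\zeta)|(1+|\zeta|^2)^{-N/2}=\gamma\prod_{i=1}^N\chi(\zeta,\zeta_i)
\]
for some $\gamma$, and taking the supremum shows that $\gamma\ge c\|R\|\ge c$. Let
$D$ be the union of the open chordal discs of radius $\eps$ about the $\zeta_i$.
The distinct zeros of $pq$ are fixed, so outside $D$ the right side is at least
$c\eps^{s+\ell}$. Take $\eps=C\delta^{1/(s+\ell)}$ with $C$ large. No polynomial
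on the segments joining $R$ to $p\tilde q$ and to $q\tilde p$ then has a zero
outside $D$. Each component of $D$ thus contains equally many zeros of
$p\tilde q$ and of $q\tilde p$, and has diameter at most $2K\eps$. Matching the
cancelled values with each other completes the upper bound.

For the converse, let $\xi$ be a remaining value of multiplicity $\ell$; by
symmetry we may take it to be a zero of $p$. If $\ell=0$, take any $\xi$. Put
\[
 \tilde q=(\zeta-\xi)^sq,\qquad
 \tilde p=\frac{(\zeta-\xi)^{s+\ell}-\eta^{s+\ell}}{(\zeta-\xi)^\ell}\,p.
\]
The moments change by $O(\eta^{s+\ell})$. For small $\eta>0$, the zero $\xi+\eta$
of $\tilde p$ is at chordal distance at least $c\eta$ from every entry of
$(x,\tilde y)$.
\end{proof}

In the last example $\tilde p$ and $\tilde q$ are coprime. The perturbed system
therefore has a unique solution, which the uncorrected algorithm returns
\cite[Theorem~1]{GO08}. At a fixed non-empty $E\in\cE$ with $\nu=n-s<n$, its error
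can thus be of order $\delta^{1/(s+1)}$. With step 2, Theorem~\ref{main} and
Corollary~\ref{orders} give $O(\delta^{1/2})$ for every such $s$.

\end{document}
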